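\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provable Lock-Free Matrix Completion:\\ Linear Speedup of Non-convex Hogwild! against an Adaptive Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
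Large matrix completion problems are often solved by Hogwild!, in which many processors run stochastic gradient descent on shared factors without locks. Matrix completion was a main example in the paper that introduced the method. Its objective is non-convex, however, and recovery guarantees have been available only for a rank one variant, at a sublinear rate.

We prove that, from a spectral warm start, Hogwild! recovers a $\mu$-incoherent $d\times d$ matrix of rank $k$ and condition number $\kappa$ in a total of $\widetilde O(\mu dk\kappa\log\frac1\epsilon)$ iterations, even when every iteration overlaps with order $d\log d$ others. Reads may be inconsistent, and the scheduler may be an adversary who sees the memory and all samples drawn so far. The iterations use no projection, regularizer or rebalancing. If processors can also overwrite each other's updates, the same rate holds up to overlap $\widetilde\Omega(d/(\mu k\kappa))$. Conversely, for every rank, overlap $d\operatorname{polylog}d$ lets a scheduler make the solution unstable at these step sizes. The proof extends the row-by-row supermartingale method of Jin, Kakade and Netrapalli to executions in which an update can depend on samples drawn after it.
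\end{abstract}

\section{Introduction}
In low rank matrix completion we see a small random set of entries of a matrix of small rank, and we must fill in the rest. The best known application is collaborative filtering, where the entries are ratings of items by users \cite{KBV}. Such data sets are large, and they are commonly processed by stochastic gradient descent (SGD) on many cores at once.

Cand\`es and Recht \cite{CR} showed that incoherent matrices can be completed by convex programming. SGD works instead with factors $\U\in\R^{d_1\times k}$ and $\V\in\R^{d_2\times k}$ and the non-convex objective $\fnorm{\U\V^\top-\M}^2$. On seeing $\M_{ij}$ it changes row $i$ of $\U$ and row $j$ of $\V$:
\begin{equation}\label{eq:sgd}
\U_i\leftarrow\U_i-\eta d_1d_2\big(\ip{\U_i}{\V_j}-\M_{ij}\big)\V_j,\qquad
\V_j\leftarrow\V_j-\eta d_1d_2\big(\ip{\U_i}{\V_j}-\M_{ij}\big)\U_i .
\end{equation}
Jin, Kakade and Netrapalli \cite{JKN} proved that these updates, with the factors rebalanced at each step, converge from a warm start in time nearly linear in the dimension. Their idea is to follow the total error together with the norm of every row, and to show by stopped supermartingales that each keeps the other under control.

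That analysis is sequential. Since two random updates rarely share a row, Niu, Recht, R\'e and Wright \cite{Hogwild} proposed to let all processors apply \eqref{eq:sgd} to shared memory with no coordination. They called the scheme Hogwild! and reported near-linear speedups, with matrix completion among their main experiments. Their theorem assumes strong convexity and so does not cover those experiments. De Sa, Zhang, Olukotun and R\'e \cite{Taming} later treated a rank one eigenvector iteration. As far as we know, the basic question has remained open: \emph{does Hogwild! recover a matrix of rank $k$, and how much concurrency does it tolerate without slowing down?}

There are three obstacles. The step size is safe only while every row stays short, and a lock-free algorithm has no consistent state to project or rebalance. Timing may depend on the samples, in which case the stochastic gradients are biased. Finally, many implementations omit atomic instructions, so some updates are lost.

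\subsection{Our Contributions}
We answer the question for noiseless completion from a warm start. Let $d=\max(d_1,d_2)$. The \emph{overlap} $\tau$ bounds the number of iterations that start during the lifetime of any one iteration. It is $O(p)$ for $p$ processors of comparable speed.
\begin{itemize}
\item We prove \emph{geometric convergence with linear speedup}. With atomic additions, a total of $\widetilde O(\mu dk\kappa\log\frac1\epsilon)$ iterations, each of cost $O(k)$, suffices for every $\tau\le d\log d$. The scheduler is adaptive. Samples may come from a stream or be drawn with replacement from a fixed training set.
\item We allow \emph{lost updates}. With ordinary loads and stores the same bound holds up to overlap $\widetilde\Omega(\min(d_1,d_2)/(\mu k\kappa))$.
\item We show that for atomic additions the tolerated overlap is \emph{optimal up to logarithms, for every rank}. At any step size within logarithmic factors of ours, overlap $d\operatorname{polylog}d$ suffices to drive the iterates away from the solution, however close to it they start.
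\end{itemize}
Table~\ref{tab:comp} compares these results with earlier ones.

\subsection{Related Work}
\textbf{Lock-free convex optimization}: The analysis of \cite{Hogwild} was simplified and sharpened by the perturbed iterate method \cite{Mania,Leblond}, from which we take the use of a virtual sequence. Stich, Mohtashami and Jaggi \cite{Stich} obtain further improvements for sparse gradients. These analyses need a sample to be independent of the values read for it. Cheung, Cole and Tao \cite{CCT} drop that assumption for convex coordinate descent. Like them, we order iterations by their start and must handle dependence on later iterations. Alistarh, De Sa and Konstantinov \cite{ADK} allow an adaptive scheduler for strongly convex SGD, at the price of a slowdown of order $\sqrt{\tau p}$.

\textbf{Asynchronous non-convex optimization}: General results such as \cite{Lian,Stich,GT} assume global smoothness, which fails here, and for non-convex objectives they bound the gradient and not the recovery error. The closest work to ours is \cite{Taming}, which also uses martingales. It finds one eigenvector in a number of iterations polynomial in $1/\epsilon$. Wang, Hu and Wai \cite{WHW} prove linear convergence of an asynchronous eigenspace method, with bounds that deteriorate as the delay grows.

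\textbf{Algorithms for matrix completion}: Conflicts can be avoided by synchronizing the processors between batches \cite{Gemulla,RR,Cyclades}, but the resulting methods are not lock-free. In the serial positive semidefinite case, a shared preconditioner removes the dependence on $\kappa$ \cite{ZCZ}. For full gradient descent, incoherence of the iterates is proved by leaving out a row \cite{MWCC}. We use a related device, leaving one sample out of an upper bound that holds for all schedules. Synchronous non-convex methods now have near-optimal sample complexity \cite{CLY}, and we do not compete with them on that measure.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllcl}
\hline
\textbf{Analysis}&\textbf{Problem}&\textbf{Concurrency}&\textbf{Adaptive?}&\textbf{Iterations}\\
\hline
Niu et al.\ \cite{Hogwild}&strongly convex&$\tau\lesssim d^{1/4}$&No&does not apply\\
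Alistarh et al.\ \cite{ADK}&strongly convex&slowdown $\sqrt{\tau p}$&Yes&does not apply\\
De Sa et al.\ \cite{Taming}&rank one&bounded mean delay&No&$\mathrm{poly}(d,1/\epsilon)$\\
Jin et al.\ \cite{JKN}&rank $k$&serial&--&$\widetilde O(\mu dk\kappa^4\log\frac1\epsilon)$\\
\textbf{Theorem \ref{thm:atomic}}&rank $k$&$\tau\le d\log d$&Yes&$\widetilde O(\mu dk\kappa\log\frac1\epsilon)$\\
\textbf{Theorem \ref{thm:racy}}&rank $k$, overwrites&$\tau=\widetilde\Omega(d/(\mu k\kappa))$&Yes&$\widetilde O(\mu dk\kappa\log\frac1\epsilon)$\\
\hline
\end{tabular}
\caption{Guarantees for SGD on a $d\times d$ completion problem. The last three rows start from a spectral estimate. In the first row the overlap refers to a convex problem with the same sparsity.}
\label{tab:comp}
\end{table}

\subsection{Outline}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} sets up the analysis and explains its main steps, and Section~\ref{sec:concl} concludes. The appendices contain the proofs.

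\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm on $\R^k$ and $\fnorm{\cdot}$ for the Frobenius norm. The unknown matrix $\M\in\R^{d_1\times d_2}$ has rank $k$ and singular value decomposition $\X\mathbf\Sigma\Y^\top$. Its singular values are $\sigma_1\ge\dots\ge\sigma_k>0$, and $\kappa=\sigma_1/\sigma_k$. The letter $c$ denotes one sufficiently small absolute constant. The letter $C$ denotes absolute constants that may change from line to line and do not depend on $c$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(d\kappa)$ and $\log\log\frac1\epsilon$.

\subsection{Problem statement and assumptions}
\begin{assumption}[Incoherence \cite{CR}]
For all $i$ and $j$, $|\X_i|^2\le\mu k/d_1$ and $|\Y_j|^2\le\mu k/d_2$.
\end{assumption}

We consider two sources of samples. In a \emph{stream}, each draw is a uniformly random entry, independent of the past. A \emph{training set} $\Omega$ is a list of $n$ independent uniform entries, and each draw picks a uniformly random position of the list, with replacement, as in \cite{Hogwild}. We regard a stream as the case $n=\infty$.

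Each entry of $\U$ and $\V$ is one word of shared memory. An execution is a sequence of elementary operations, each a draw or an access to a single word. A \emph{scheduler} chooses which processor moves next. Its choice may depend on $\M$, on its own randomness, and on the whole execution so far. It has no access to future draws or to the part of $\Omega$ that has not been drawn. We number iterations $t=1,2,\dots$ in the order of their draws and take the execution to continue indefinitely.

\begin{assumption}[Overlap]
For every $t$, iteration $t$ finishes before iteration $t+\tau$ draws its sample.
\end{assumption}

\begin{definition}
For $\rho>0$, a pair $(\U,\V)$ is a \emph{$\rho$-warm start} if $|\U_i|^2\le4\mu k\sigma_1/d_1$ and $|\V_j|^2\le4\mu k\sigma_1/d_2$ for all $i,j$, and
\[
\fnorm{\U-\U^\circ}^2+\fnorm{\V-\V^\circ}^2\le\rho^2,
\]
where $\U^\circ=\X\mathbf\Sigma^{1/2}\mathbf Q$ and $\V^\circ=\Y\mathbf\Sigma^{1/2}\mathbf Q$ for some orthogonal $\mathbf Q$.
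\end{definition}
The warm start is always independent of $\Omega$ and of the draws.

\section{Main Results}\label{sec:main}
We treat atomic additions first, then the general case in which updates can be lost, and finally the limit on the overlap.

\begin{algorithm}[ht]
\caption{Hogwild! for matrix completion (run by every processor)}\label{alg}
\begin{algorithmic}
\REQUIRE Shared factors $\U,\V$ holding a warm start, step size $\eta$
\LOOP
\STATE Draw an entry $(i,j)$ and its value $\M_{ij}$
\STATE Read $\U_i$ and then $\V_j$, one word at a time, obtaining $\hat u$ and $\hat v$
\STATE $\alpha\leftarrow\eta d_1d_2(\ip{\hat u}{\hat v}-\M_{ij})$
\STATE Add $-\alpha\hat v$ to $\U_i$ and then $-\alpha\hat u$ to $\V_j$, one word at a time
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Atomic Case}
Here adding a number to one word is a single operation, which is the assumption of \cite{Hogwild}. Nothing is atomic at the level of a row, so the vector $\hat u$ need never have existed in memory.

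\begin{theorem}\label{thm:atomic}
Run Algorithm~\ref{alg} with atomic additions from a $\rho$-warm start, where $\rho^2\le c\sigma_k$. Fix $T$, put $L=\lceil20\log(dT)\rceil$, and suppose that
\begin{equation}\label{eq:params}
\frac1T\le\eta\sigma_1\le\frac{c}{\mu dkL^2},\qquad n\ge\frac{\mu k\kappa^2L^2}{c\,\eta\sigma_1}.
\end{equation}
Let $\tau\le c/(\eta\sigma_1\mu kL)$. For any scheduler, the following holds with probability at least $1-(dT)^{-10}$. For all $t\le T$, every state of the memory between draws $t$ and $t+1$ satisfies
\begin{equation}\label{eq:concl}
\fnorm{\U\V^\top-\M}^2\le64\,\sigma_1\rho^2e^{-\eta\sigma_kt/1500},\qquad
\fnorm{\U-\U^\circ}^2+\fnorm{\V-\V^\circ}^2\le49\rho^2 .
\end{equation}
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item At the largest step size the overlap condition reads $\tau\le dL$, and error $\epsilon\sigma_1$ is reached after $O(\mu dk\kappa L^2\log\frac1\epsilon)$ iterations. This count does not depend on $\tau$, which is the meaning of linear speedup. With order $dL$ processors of comparable speed, each performs $O(\mu k\kappa L\log\frac1\epsilon)$ iterations.
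\item The matrix has at least $dk$ degrees of freedom, so the count is optimal up to $\mu\kappa$ and logarithms. At this step size a training set of size $O(\mu^2dk^2\kappa^2L^4)$ suffices. Lemma~\ref{lem:init} supplies the warm start.
\item For $\tau=1$ the theorem replaces $\kappa^4$ by $\kappa$ in the iteration bound of \cite{JKN}, at the price of one more logarithm. It also removes the rebalancing step, which cost $O(k^3)$ per iteration.
\end{itemize}

\subsection{General Case}
In the \emph{overwrite model} a processor loads a word and later in the same iteration stores the loaded value plus its increment. Whatever was written to that word in between is erased. The load may be the original read.

\begin{theorem}\label{thm:racy}
Theorem~\ref{thm:atomic} holds in the overwrite model if its condition on $\tau$ is replaced by
\[
\tau\le\frac{c\min(d_1,d_2)}{\mu k\kappa L}.
\]
\end{theorem}

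\noindent\textbf{Remarks}:
\begin{itemize}
\item The step size and the rate are unchanged, and lost updates create no error floor.
\item When two iterations collide, the scheduler may inspect their increments before deciding, word by word, which one survives.
\end{itemize}

\subsection{Limit on the Overlap}
Let $d$ be a power of two and $k\le d$. Let $\mathbf H\in\{\pm1\}^{d\times k}$ consist of $k$ columns of a Hadamard matrix, and put $\U^\circ=\V^\circ=\mathbf H/\sqrt d$ and $\M=\mathbf H\mathbf H^\top/d$. Then $\mu=\kappa=\sigma_1=1$.

\begin{theorem}\label{thm:lower}
Let $\eta>0$ and $0<\epsilon<1$, and set
\[
g=\lceil512/(\eta dk)^2\rceil,\qquad\tau=4d\,(g+\lceil40\log d\rceil),\qquad s=\lceil\log_2(8k/\epsilon)\rceil .
\]
Run Algorithm~\ref{alg} on a stream with atomic additions, starting from $(\U^\circ,\V^\circ)$ with $\epsilon/\sqrt d$ added to the first word of $\U_1$. There is a scheduler with overlap $\tau$ for which, with probability at least $1-sd^{-10}$, some word moves more than $1/(2\sqrt d)$ away from its value in $(\U^\circ,\V^\circ)$ within $s\tau$ iterations.
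\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item The initial distance is amplified by a factor $1/(2\epsilon)$, so the stability bound in \eqref{eq:concl} fails for any constant in place of $49$. We make no claim about the behaviour after this escape.
\item If $\eta\ge1/(dk\operatorname{polylog}d)$, then $\tau=d\operatorname{polylog}d$ whatever the rank. At the largest step size in \eqref{eq:params}, the stability threshold lies between $dL$ and $O(dL^4)$.
\end{itemize}

\section{Proof Sketch}\label{sec:sketch}
Theorems~\ref{thm:atomic} and~\ref{thm:racy} have one common proof. We begin with the initialization, which is standard.

\begin{lemma}\label{lem:init}
A $\rho$-warm start with $\rho^2\le c\sigma_k$ can be computed from $O(\mu dk^2\kappa^2\log d)$ uniform entries by a rank $k$ SVD followed by row clipping, with probability at least $1-d^{-10}$.
\end{lemma}

\paragraph{Rescaling.}
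Let $a$ range over the $d_1+d_2$ rows of the two factors. Put $\pi_a=1/d_1$ for a row of $\U$ and $\pi_a=1/d_2$ for a row of $\V$. Let $x_a$ be row $a$ divided by $\sqrt{\pi_a\sigma_1}$. For families of vectors or numbers indexed by rows, write $\norm{x}^2=\sum_a\pi_a|x_a|^2$ and $\norm{x}_\infty=\max_a|x_a|$. Let $x^\circ$ correspond to $(\U^\circ,\V^\circ)$, and set
\[
\gamma=\eta\sigma_1,\qquad B=\mu k,\qquad\delta=\rho/\sqrt{\sigma_1}\le\sqrt{c/\kappa},
\]
\[
r_{ij}(x)=\ip{x_i}{x_j}-\frac{\sqrt{d_1d_2}}{\sigma_1}\M_{ij},\qquad
f(x)=\sum_{i,j}\pi_i\pi_jr_{ij}(x)^2=\frac{\fnorm{\U\V^\top-\M}^2}{\sigma_1^2}.
\]
Then $\norm{x^\circ}_\infty\le\sqrt B$. The initial state $x$ satisfies $\norm{x-x^\circ}\le\delta$ and $\norm{x}_\infty\le2\sqrt B$.

Iteration $t$ touches two rows $i_t$ and $j_t$. We write $t\ni a$ if $a$ is one of them, and then $a'$ denotes the other. Let $\hat x_{t,a}$ be the vector it reads from row $a$, and $\hat r_t$ the residual it computes. Its increment to row $a$ is
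\[
\Delta_{t,a}=-\frac{\gamma}{\pi_a}\,\hat r_t\,\hat x_{t,a'} .
\]

\begin{lemma}\label{lem:geom}
Let $\mathcal D=\{x:\norm{x-x^\circ}\le1/(4\sqrt\kappa)\}$. Call $z$ a solution if $f(z)=0$.
\begin{enumerate}
\item For every $x\in\mathcal D$ there is a solution $z(x)$ with $\norm{x-z(x)}^2\le2\kappa f(x)$.
\item If $x,z\in\mathcal D$ and $z$ is a solution, then $f(x)\le4\norm{x-z}^2$.
\item Any two solutions satisfy $\norm{z-\tilde z}_\infty\le\sqrt B\,\norm{z-\tilde z}$.
\end{enumerate}
\end{lemma}

\paragraph{Blocks and views.}
Set
\[
\theta=\frac{\sqrt c}{L},\qquad N=\Big\lfloor\frac{\theta}{\gamma B}\Big\rfloor,\qquad h=\gamma N,\qquad J=\Big\lceil\frac{2000\kappa}{h}\Big\rceil+1 .
\]
Then $100dL\le N\le T$, $\tau\le N$, $hB\le\theta$ and $Jh\le2002\kappa$. \emph{Block} $b\ge1$ is the set $I_b$ of iterations $(b-1)N+1,\dots,bN$. \emph{Epoch} $b$ is the time from just before the first draw of block $b$ to just before the first draw of block $b+1$, including both ends. The iterations of block $b$ take place within epochs $b$ and $b+1$. Let $x^b$ be the memory at the start of epoch $b$. Block $0$ is empty, and epoch $0$ consists of the initial state $x^1$ alone.

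A \emph{view} of a row during a time interval is a vector each of whose coordinates was held by the corresponding word at some instant of the interval. Every $\hat x_{t,a}$ is a view.

\paragraph{References.}
Without rebalancing the iterates drift along the set of solutions. We therefore measure errors from a reference solution $z^b$ that changes occasionally, and we keep a radius $\delta_b$. Initially $z^0=z^1=x^\circ$ and $\delta_0=\delta_1=\delta$. For $b\ge2$,
\[
(z^b,\delta_b)=\begin{cases}(z(x^b),\ \delta_{b-1}/2)&\text{if }f(x^b)\le\delta_{b-1}^2/(8\kappa),\\ (z^{b-1},\ \delta_{b-1})&\text{otherwise.}\end{cases}
\]
A \emph{phase} is a maximal sequence of blocks $b\ge1$ with the same radius. Let $m_b(a)$ be the largest distance from $z^b_a$ of a view of row $a$ during epoch $b$. As in \cite{JKN}, the invariant has a global part and a row-wise part:
\begin{equation}\label{eq:inv}
\norm{m_b}\le2\delta_b,\qquad\norm{m_b}_\infty\le4\sqrt B .
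\end{equation}
It holds for $b=0$. We stop defining references if it ever fails. Until then, a phase starting at block $u$ has $\norm{x^u-z^u}\le\delta_u$, and for $u\ge2$ it has $\norm{z^u-z^{u-1}}\le\delta_u+2\delta_{u-1}=5\delta_u$. Hence
\begin{equation}\label{eq:drift}
\sum_b\norm{z^b-z^{b-1}}\le5\delta,\qquad\norm{z^b}_\infty\le2\sqrt B .
\end{equation}
The memory stays within $7\delta$ of $x^\circ$. In particular it stays in $\mathcal D$, so $z(x^b)$ is defined.

\begin{theorem}\label{thm:key}
Under the hypotheses of Theorem~\ref{thm:atomic} or Theorem~\ref{thm:racy}, with probability at least $1-(dT)^{-10}$, every $b\le\lceil T/N\rceil$ satisfies \eqref{eq:inv} and $\delta_b\le2^{1-b/J}\delta$.
\end{theorem}

Both upper bounds follow. A state $x$ between draws $t$ and $t+1$ lies in epoch $b=\lceil t/N\rceil$. By Lemma~\ref{lem:geom},
\[
f(x)\le16\delta_b^2\le64\delta^24^{-b/J}\le64\delta^2e^{-\gamma t/(1500\kappa)} .
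\]
Together with $\norm{x-x^\circ}\le7\delta$, this is \eqref{eq:concl}.

The proof of Theorem~\ref{thm:key} never takes the expectation of a gradient, since the scheduler can bias it. It starts from two identities. If $z$ is a solution and $\hat e_{t,a}=\hat x_{t,a}-z_a$, then
\begin{equation}\label{eq:ident}
\ip{\hat e_{t,a}}{\hat x_{t,a'}}=\hat r_t-\ip{z_a}{\hat e_{t,a'}},\qquad
\sum_{a\in\{i_t,j_t\}}\ip{\hat e_{t,a}}{\hat x_{t,a'}}=\hat r_t+\ip{\hat e_{t,i_t}}{\hat e_{t,j_t}} .
\end{equation}
They imply that, under any schedule, the squared error of a row grows mainly through the squared errors of its partners. The total squared error grows mainly through a fourth order term. The row-wise statement is a version of the worst-case energy bound for least mean squares \cite{HSK}.

These disturbances are nonnegative, so we may replace them by upper bounds. We bound the errors read by iteration $t$ by a function of the recent past and of the \emph{other} nearby samples. This bound is valid for every interleaving and does not involve sample $t$, so we can average over that sample. A random partner typically has a small error, and stopped supermartingales then control all the accumulated disturbances.

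\section{Conclusion}\label{sec:concl}
From a warm start, Hogwild! completes an incoherent matrix of any rank at a geometric rate. It retains linear speedup against an adaptive scheduler up to an overlap that is optimal within logarithms, and it tolerates lost updates. Random initialization and noisy entries are not covered here. It would also be useful to find the right dependence on $k$ in the overwrite model, and to allow a scheduler that knows the whole training set in advance.

\begin{thebibliography}{99}\small
\bibitem{ADK} D. Alistarh, C. De Sa, N. Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. PODC, 2018.
\bibitem{CLY} J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem{CR} E. Cand\`es, B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{CCT} Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. \emph{Math. Program.}, 2021.
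\bibitem{Taming} C. De Sa, C. Zhang, K. Olukotun, C. R\'e. Taming the wild: a unified analysis of Hogwild!-style algorithms. NIPS, 2015.
\bibitem{Gemulla} R. Gemulla, E. Nijkamp, P. Haas, Y. Sismanis. Large-scale matrix factorization with distributed stochastic gradient descent. KDD, 2011.
\bibitem{GT} S. Gratton, Ph. L. Toint. Stochastic convergence of parallel asynchronous adaptive first-order methods. arXiv:2606.01787, 2026.
\bibitem{HSK} B. Hassibi, A. Sayed, T. Kailath. $H^\infty$ optimality of the LMS algorithm. \emph{IEEE Trans. Signal Process.}, 1996.
\bibitem{JKN} C. Jin, S. Kakade, P. Netrapalli. Provable efficient online matrix completion via non-convex stochastic gradient descent. NIPS, 2016.
\bibitem{KBV} Y. Koren, R. Bell, C. Volinsky. Matrix factorization techniques for recommender systems. \emph{Computer}, 2009.
\bibitem{Leblond} R. Leblond, F. Pedregosa, S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. \emph{JMLR}, 2018.
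\bibitem{Lian} X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. NIPS, 2015.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. \emph{Found. Comput. Math.}, 2020.
\bibitem{Mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM J. Optim.}, 2017.
\bibitem{Hogwild} F. Niu, B. Recht, C. R\'e, S. Wright. Hogwild!: a lock-free approach to parallelizing stochastic gradient descent. NIPS, 2011.
\bibitem{Cyclades} X. Pan et al. Cyclades: conflict-free asynchronous machine learning. NIPS, 2016.
\bibitem{RR} B. Recht, C. R\'e. Parallel stochastic gradient algorithms for large-scale matrix completion. \emph{Math. Program. Comput.}, 2013.
\bibitem{Stich} S. Stich, A. Mohtashami, M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. AISTATS, 2021.
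\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.
\bibitem{WHW} X. Wang, J. Hu, H.-T. Wai. Incremental aggregation on the Grassmannian for asynchronous eigenspace computation. arXiv:2608.04406, 2026.
\bibitem{ZCZ} G. Zhang, H.-M. Chiu, R. Y. Zhang. Accelerating SGD for highly ill-conditioned huge-scale online matrix completion. NeurIPS, 2022.
\end{thebibliography}

\appendix
\section{Proof of Initialization}
\begin{proof}[Proof of Lemma~\ref{lem:init}]
Take $n_0\ge C\mu dk\log d$ uniform entries. Let $\M_0$ be the best rank $k$ approximation of the matrix of observed entries multiplied by $d_1d_2/n_0$. By \cite[Appendix A]{JKN}, with probability at least $1-d^{-10}$,
\[
\fnorm{\M_0-\M}\le C\sigma_1\sqrt{\mu dk^2\log d/n_0}.
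\]
For suitable $n_0=O(\mu dk^2\kappa^2\log d)$ the right side is at most $\sqrt{c/5}\,\sigma_k$.

By \cite[Lemma 5.14]{Tu}, if a rank $k$ matrix $\M_0$ is within $\sigma_k/2$ of $\M$ in spectral norm, then for some orthogonal $\mathbf Q$ its balanced SVD factors satisfy
\[
\fnorm{\U-\U^\circ}^2+\fnorm{\V-\V^\circ}^2\le\frac{2}{\sqrt2-1}\cdot\frac{\fnorm{\M_0-\M}^2}{\sigma_k}.
\]
This is at most $c\sigma_k$. Now project each row $a$ onto the centred ball of radius $\sqrt{2\mu k\sigma_1(\M_0)\pi_a}$. Since $\sigma_1(\M_0)\ge\sigma_1/2$, this ball contains the corresponding row of $(\U^\circ,\V^\circ)$, so the distance does not increase. Since $\sigma_1(\M_0)\le2\sigma_1$, the required row bounds hold.
\end{proof}

\section{Proof of the Atomic and General Cases}
Call block $b$ \emph{early} if $b\le b_*:=J\lceil\log_2d\rceil$, and \emph{late} otherwise. Put $q=2(b_*+1)N/n$. Put $\zeta=\tau/\min(d_1,d_2)$ in the overwrite model and $\zeta=0$ in the atomic model. Since $(b_*+1)N\le C\kappa L/\gamma$, the hypotheses give
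\begin{equation}\label{eq:small}
q+\zeta\le\frac{Cc}{B\kappa L},\qquad\kappa\delta^2\le c,\qquad\theta L=\sqrt c .
\end{equation}

\subsection{Geometric Properties in Local Region}
\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Assume $\sigma_1=1$. Then $\norm{x}^2=\fnorm{\U}^2+\fnorm{\V}^2$ for the factors corresponding to $x$.

(1) Let $\mathbf R=\U\V^\top-\M$, $\mathbf P=\X\X^\top$ and $\U'=\mathbf P\U$. Both $\fnorm{\U'-\U^\circ}$ and $\fnorm{\V-\V^\circ}$ are at most $1/(4\sqrt\kappa)$. So the smallest singular values of $\U'$ and $\V$ are at least $3/(4\sqrt\kappa)$. In particular $\U'$ has the column space of $\M$, and there is a unique $\V'$ with $\U'\V'^\top=\M$. We have
\[
(\U-\U')\V^\top=(\mathbf I-\mathbf P)\mathbf R,\qquad\U'(\V-\V')^\top=\mathbf P\mathbf R .
\]
Therefore $\fnorm{\U-\U'}^2+\fnorm{\V-\V'}^2\le\frac{16}9\kappa\fnorm{\mathbf R}^2$.

(2) If $z$ has factors $\U',\V'$, then $\mathbf R=(\U-\U')\V^\top+\U'(\V-\V')^\top$. The matrices $\V$ and $\U'$ have spectral norm at most $5/4$, so $f(x)\le\frac{25}{8}\norm{x-z}^2$.

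(3) The factors of any solution have the column spaces of $\X$ and $\Y$. The difference of two solutions is thus of the form $(\X\mathbf A,\Y\mathbf A')$, and incoherence gives the claim.
\end{proof}

\subsection{Regularity of the Samples}
Let $\E_\Omega$ denote the average over the training set, and $\E_\pi$ the average over all entries. For a stream, $\E_\Omega$ means $\E_\pi$. Call $\Omega$ \emph{good} if a uniform element of it touches each row $a$ with probability at most $\frac32\pi_a$, and if $\E_\Omega\mathbf W_{ij}^2\ge\frac12\E_\pi\mathbf W_{ij}^2$ for all matrices $\mathbf W=\X\mathbf A^\top+\mathbf A'\Y^\top$.

Suppose $\Omega$ is good, $z$ is a solution and $e=x-z$. Then $r_{ij}(x)=\mathbf W_{ij}+\ip{e_i}{e_j}$ for such a $\mathbf W$. Also $\E_\pi\ip{e_i}{e_j}^2\le\norm e^4$. Since $\norm e_\infty^2\le d\norm e^2$, we have $\E_\Omega\ip{e_i}{e_j}^2\le2d\norm e^4$. Applying $(\alpha+\beta)^2\ge\alpha^2/2-\beta^2$ twice gives
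\begin{equation}\label{eq:rip}
\E_\Omega\,r_{ij}(x)^2\ge f(x)/8-3d\norm{x-z}^4 .
\end{equation}

A block is \emph{balanced} if it touches each row $a$ at most $2N\pi_a$ times. In the overwrite model, a \emph{run} at $a$ is a maximal sequence of iterations touching $a$ in which consecutive indices differ by less than $\tau$. An iteration is \emph{contested at $a$} if its run has another member. In the atomic model nothing is contested.

The samples are \emph{regular} if $\Omega$ is good, the first $\lceil T/N\rceil+1$ blocks are balanced, and (in the overwrite model) each run beginning in these blocks has at most $L+1$ members.

\begin{lemma}\label{lem:regular}
The samples are regular with probability at least $1-Cd^2Te^{-L}$.
\end{lemma}
\begin{proof}
We have $n\ge16BdL$. The first condition on $\Omega$ fails for a given row with probability at most $e^{-n\pi_a/12}\le e^{-L}$.

For the second we use the matrix Chernoff bound \cite{Tropp}. It says that an average of $n$ independent positive semidefinite operators in dimension $D$, with mean the identity and norm at most $R$, has an eigenvalue below $\frac12$ with probability at most $De^{-n/(8R)}$. The matrices $\mathbf W$ form a space of dimension at most $2dk$. The projection of a matrix unit onto this space has squared norm at most $B(1/d_1+1/d_2)$, so we may take $R=2Bd$.

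Given a good $\Omega$, the draws are independent. A given block touches row $a$ more than $2N\pi_a$ times with probability at most $e^{-N\pi_a/18}\le e^{-L}$. A run gains one more member with conditional probability at most $2\tau\pi_a\le2\zeta\le1/e$. The blocks in question contain at most $3T$ iterations, and a union bound finishes the proof.
\end{proof}

\subsection{Bounds that Hold for Every Schedule}
Lemmas~\ref{lem:memory}--\ref{lem:energy} are deterministic and assume that the samples are regular. A \emph{mask} is a diagonal $k\times k$ matrix with entries in $\{0,1\}$.

\begin{lemma}\label{lem:memory}
There are masks $\Theta_{t,a}$, equal to the identity unless $t$ is contested at $a$, with the following property. Define $y^0=y^1=x^1$ and
\[
y^{b+1}_a=y^b_a+\sum_{t\in I_b,\,t\ni a}\Theta_{t,a}\Delta_{t,a}.
\]
Then every view of row $a$ taken from the start of epoch $b$ onwards equals $y^{b-1}_a+\sum_t\Theta'_t\Delta_{t,a}$ for some masks $\Theta'_t$. The sum is over iterations $t\ni a$ in block $b-1$ or later that have begun to write.
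\end{lemma}
\begin{proof}
In the atomic model take $\Theta_{t,a}=\mathbf I$. Blocks up to $b-2$ have finished when epoch $b$ starts.

In the overwrite model, distinct runs at $a$ are disjoint in time. By induction over the stores, each word of row $a$ holds its value from the start of the current run plus the sum of a subset of the run's increments. Let $\Theta_{t,a}$ record the subset left when the run ends. A run with one member leaves its whole increment. Since $(L+1)\tau\le N$, every run that meets a block up to $b-2$ has ended when epoch $b$ starts.
\end{proof}

Call block $b$ \emph{live} if \eqref{eq:inv} holds for all epochs before $b$, all blocks before $b$ are balanced, and, in case $b$ is late, $\Omega$ is good. For a live block, let $w_b(a)$ be the largest distance from $z_a^b$ of a view of row $a$ during epoch $b-1$. By \eqref{eq:inv}, the bound $\norm{z^b-z^{b-1}}\le5\delta_b$ and Lemma~\ref{lem:geom}(3),
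\[
\norm{w_b}\le9\delta_b,\qquad\norm{w_b}_\infty\le5\sqrt B .
\]
Define an operator on real functions of the rows by
\[
(K_bw)(a)=\frac{144\gamma B}{\pi_a}\sum_{t\in I_{b-1}\cup I_b\cup I_{b+1},\ t\ni a}\big(w(a)+w(a')\big).
\]
It has nonnegative entries and is self-adjoint for the weights $\pi$. If the three blocks are balanced, its row sums are at most $1728\theta\le\frac12$. This number then bounds its operator norm for both $\norm\cdot$ and $\norm\cdot_\infty$.

Let $\bar w_b=\sum_{\ell\ge0}K_b^\ell w_b$. For $t\in I_b$ define $w^{(t)}$ in the same way, with iteration $t$ omitted from $K_b$. Then $0\le w^{(t)}\le\bar w_b$, and both functions satisfy
\begin{equation}\label{eq:wbar}
\norm{w}\le18\delta_b,\qquad\norm{w}_\infty\le10\sqrt B .
\end{equation}
For $w^{(t)}$, the bounds \eqref{eq:wbar} need only that the blocks are balanced after $t$ is removed.

Let $D_b(a)$ be the sum of $|\Delta_{t,a}|$ over the iterations $t\ni a$ of blocks $b-1,b,b+1$ that begin to write by the end of epoch $b+1$.

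\begin{lemma}\label{lem:ahead}
Let $b$ be live. Every view of row $a$ during epochs $b-1$ to $b+1$ is within $\bar w_b(a)$ of $z^b_a$ and has norm at most $12\sqrt B$. For $t\in I_b$ and $t\ni a$ we have $|\hat x_{t,a}-z^b_a|\le w^{(t)}(a)$. Moreover,
\[
\norm{D_b}\le C\theta\delta_b,\qquad\norm{D_b}_\infty\le C\theta\sqrt B .
\]
Every view of row $a$ during epochs $b$ and $b+1$ is within $D_b(a)$ of both $y^b_a$ and $x^b_a$.
\end{lemma}
\begin{proof}
The last statement is immediate from Lemma~\ref{lem:memory}. We prove the first by induction over the operations in epochs $b$ and $b+1$. Suppose it holds for all views taken before the current operation. By \eqref{eq:drift} and \eqref{eq:wbar}, these views have norm at most $12\sqrt B$. An iteration $t$ of the three blocks that has begun to write has read such views. By \eqref{eq:ident},
\[
|\hat r_t|\le12\sqrt B\big(\bar w_b(a)+\bar w_b(a')\big),\qquad
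|\Delta_{t,a}|\le\frac{144\gamma B}{\pi_a}\big(\bar w_b(a)+\bar w_b(a')\big).
\]
The increments to row $a$ from these iterations thus have total norm at most $(K_b\bar w_b)(a)$.

Now take a view that may include the current operation. Replace each coordinate taken after the start of epoch $b$ by its value in $x^b_a$. The result is a view during epoch $b-1$. By Lemma~\ref{lem:memory} it differs from the original by at most $(K_b\bar w_b)(a)$. The original is therefore within $(w_b+K_b\bar w_b)(a)=\bar w_b(a)$ of $z^b_a$.

This completes the induction and shows $D_b\le K_b\bar w_b$, which gives the bounds on $D_b$. Finally, iteration $t$ writes nothing before it has finished reading. Up to that moment the same induction works with $t$ omitted from $K_b$, and this gives the bound by $w^{(t)}$.
\end{proof}

Let $\nu_b(a)$ be the number of iterations in block $b$ that are contested at $a$. If $b$ is live and blocks $b$ and $b+1$ are balanced, define the disturbances
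\begin{align*}
G_{b,a}&=\frac{\gamma B}{\pi_a}\Big[\sum_{t\in I_b,\,t\ni a}w^{(t)}(a')^2+\nu_b(a)w_b(a)^2\Big],\\
F_b&=\gamma\Big[\sum_{t\in I_b}w^{(t)}(i_t)^2\,w^{(t)}(j_t)^2+B\sum_a\nu_b(a)w_b(a)^2\Big].
\end{align*}
Otherwise set them to zero. For $t\in I_b$ let $Z_t=\gamma\,r_{i_tj_t}(x^b)^2$ if $b$ is live, and $Z_t=0$ if not.

\begin{lemma}\label{lem:energy}
If blocks $u,\dots,v$ are live, then for every row $a$,
\begin{equation}\label{eq:rowenergy}
\sum_{b=u}^v\Big(|y^{b+1}_a-z^b_a|^2-|y^b_a-z^b_a|^2\Big)\le C\theta B+C\sum_{b=u}^vG_{b,a}.
\end{equation}
If they also belong to one phase, with reference $z$, then
\begin{equation}\label{eq:energy}
\norm{y^{v+1}-z}^2+\frac16\sum_{b=u}^v\sum_{t\in I_b}Z_t\le\norm{y^u-z}^2+C\theta\delta_u^2+C\sum_{b=u}^vF_b .
\end{equation}
\end{lemma}
\begin{proof}
Fix a block $b$ and use $z^b$ in \eqref{eq:ident}. Sums over $t$ below are within $I_b$. Put
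\[
S_b(a)=\sum_{t\ni a}|\Delta_{t,a}|,\qquad E_b(a)=\frac\gamma{\pi_a}\sum_{t\ni a}\hat r_t^2,\qquad
\bar E_b=\gamma\sum_t\hat r_t^2=\frac12\sum_a\pi_aE_b(a).
\]
We have $|\Delta_{t,a}|\le12\sqrt B\gamma|\hat r_t|/\pi_a$. Since the block is balanced, Cauchy--Schwarz gives $S_b(a)^2\le288\theta E_b(a)$.

Let $\chi_{t,a}$ indicate that $t$ is contested at $a$. Lemma~\ref{lem:ahead} gives $|y^b_a-\hat x_{t,a}|\le D_b(a)$ and $|y^b_a-z^b_a|\le w_b(a)+D_b(a)$. Hence
\[
\ip{y^b_a-z^b_a}{\Theta_{t,a}\Delta_{t,a}}\le\ip{\hat e_{t,a}}{\Delta_{t,a}}+|\Delta_{t,a}|\big(2D_b(a)+\chi_{t,a}w_b(a)\big).
\]
Expand the square and bound $|y^{b+1}_a-y^b_a|^2$ by $S_b(a)^2\le E_b(a)/8$. Young's inequality then gives
\begin{multline*}
|y^{b+1}_a-z^b_a|^2-|y^b_a-z^b_a|^2\\
\le\frac\gamma{\pi_a}\sum_{t\ni a}\Big[-2\hat r_t\ip{\hat e_{t,a}}{\hat x_{t,a'}}+\tfrac14\hat r_t^2+CB\big(D_b(a)^2+\chi_{t,a}w_b(a)^2\big)\Big].
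\end{multline*}
We use this inequality in two ways. For a single row, insert the first identity in \eqref{eq:ident}. For the total error, multiply by $\pi_a$, sum over $a$, and insert the second identity. Young's inequality, together with $|\hat e_{t,a}|\le w^{(t)}(a)$ and $\gamma BN\le\theta$, gives
\begin{align}
|y^{b+1}_a-z^b_a|^2-|y^b_a-z^b_a|^2&\le-E_b(a)+C\theta D_b(a)^2+CG_{b,a},\label{eq:one}\\
\norm{y^{b+1}-z^b}^2-\norm{y^b-z^b}^2&\le-\bar E_b+C\theta\norm{D_b}^2+CF_b.\label{eq:two}
\end{align}

For $u<b<v$ we have $D_b\le S_{b-1}+S_b+S_{b+1}$. Consequently
\begin{equation}\label{eq:stale}
\sum_{b=u}^vD_b(a)^2\le D_u(a)^2+D_v(a)^2+C\theta\sum_{b=u}^vE_b(a).
\end{equation}
Sum \eqref{eq:one} over $b$, apply \eqref{eq:stale}, and bound the two end terms by Lemma~\ref{lem:ahead}. This proves \eqref{eq:rowenergy}. In the same way, \eqref{eq:two} gives
\[
\norm{y^{v+1}-z}^2+\tfrac12\sum_b\bar E_b\le\norm{y^u-z}^2+C\theta\delta_u^2+C\sum_bF_b .
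\]
Finally, $|r_{i_tj_t}(x^b)-\hat r_t|\le12\sqrt B(D_b(i_t)+D_b(j_t))$, so $\sum_{t\in I_b}Z_t\le2\bar E_b+C\theta\norm{D_b}^2$. By \eqref{eq:stale}, $\sum_b\sum_tZ_t\le3\sum_b\bar E_b+C\theta\delta_u^2$. This proves \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}
We bound the disturbances almost surely and in conditional mean, construct supermartingales from them, and close an induction over epochs.

Let $\fF_b$ be generated by the warm start, the scheduler's randomness, and the draws of all blocks before $b$, including their positions in $\Omega$. For late $b$, also include all of $\Omega$. The event that $b$ is live is $\fF_b$-measurable, and so are $x^b,z^b,\delta_b$ and $w_b$. The variables $F_b$ and $G_{b,a}$ are $\fF_{b+2}$-measurable.

\paragraph{Conditional law of a sample.}
Let $b$ be live and $t\in I_b\cup I_{b+1}$. Condition on $\fF_b$ and on any set of other draws from these two blocks. For a stream, sample $t$ is uniform. For a training set and late $b$, it is uniform on $\Omega$.

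For a training set and early $b$, let $P$ be the set of list positions revealed by the conditioning. The entries $\omega_\ell$ at the other positions are still independent and uniform. So sample $t$ has law
\begin{equation}\label{eq:law}
\Big(1-\frac{|P|}n\Big)\,\mathrm{Uniform}+\frac1n\sum_{\ell\in P}(\text{point mass at }\omega_\ell),\qquad|P|\le(b_*+1)N\le n/2 .
\end{equation}
If the conditioned draws respect the balance bounds, the second term gives mass at most $q\pi_a$ to the entries touching row $a$. Under that proviso, sample $t$ touches $a$ with probability at most $2\pi_a$ in all cases.

\paragraph{Probability 1 bounds.}
Balance, \eqref{eq:wbar} and $w^{(t)}\le\bar w_b$ give
\[
0\le G_{b,a}\le C\theta B,\qquad0\le F_b\le C\gamma BN\norm{\bar w_b}^2\le C\theta\delta_b^2 .
\]
For $t\in I_b$ we also have $0\le Z_t\le C\gamma B\norm{w_b}_\infty^2\le C\gamma Bd\delta_b^2\le C\theta\delta_b^2$.

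\paragraph{Mean bounds.}
Let $b$ be live. In the overwrite model, the first $\tau$ iterations of the block contribute at most $2\tau\pi_a$ to the mean of $\nu_b(a)$. Any other iteration can be contested through fewer than $2\tau$ iterations, all in blocks $b$ and $b+1$. Both members of such a pair touch $a$ with probability at most $4\pi_a^2$. So in both models
\[
\E[\nu_b(a)\mid\fF_b]\le10\zeta N\pi_a .
\]

For the term of $F_b$ or $G_{b,a}$ indexed by $t$, weaken the requirement that the two blocks be balanced to the requirement that they be balanced without $t$. Then condition on all their other draws. This fixes $w=w^{(t)}$, which satisfies \eqref{eq:wbar}. For early $b$, \eqref{eq:law} gives
\[
\E\big[1_{t\ni a}\,w(a')^2\big]\le\pi_a\big(\norm w^2+q\norm w_\infty^2\big),\qquad
\E\big[w(i_t)^2w(j_t)^2\big]\le\norm w^4+q\norm w_\infty^2\norm w^2 .
\]
For late $b$, the second expectation is at most $2\norm w_\infty^2\norm w^2\le2d\norm w^4$. Summing over $t$,
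\begin{align}
\E[G_{b,a}\mid\fF_b]&\le ChB\big(\delta_b^2+(q+\zeta)B\big)&&\text{for early }b,\label{eq:meanG}\\
\E[F_b\mid\fF_b]&\le Ch\delta_b^2\big(\delta_b^2+(q+\zeta)B+d\delta_b^2\,1_{b\text{ late}}\big)&&\text{for all }b.\label{eq:meanF}
\end{align}

For $t\in I_b$, let $\bar Z_t$ be the mean of $Z_t$ given $\fF_b$ and the earlier draws of the block. Suppose $b$ is live and is not the first block of its phase. Then $f(x^b)>\delta_b^2/(8\kappa)$ and $\norm{x^b-z^b}\le2\delta_b$. By \eqref{eq:law} for early blocks and \eqref{eq:rip} for late ones,
\begin{equation}\label{eq:meanZ}
\bar Z_t\ge\gamma\Big(\frac{\delta_b^2}{64\kappa}-48\,d\delta_b^4\,1_{b\text{ late}}\Big).
\end{equation}

\paragraph{Construction of the supermartingales.}
Let $A_1,A_2,\ldots\in[0,R]$ be adapted, with conditional means $\bar A_s$. On $[0,1]$ we have $e^\lambda\le1+2\lambda$ and $e^{-\lambda}\le1-\lambda/2$. Hence
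\[
\exp\Big(\frac1R\sum_{s\le\ell}(A_s-2\bar A_s)\Big)\quad\text{and}\quad\exp\Big(\frac1R\sum_{s\le\ell}(\bar A_s/2-A_s)\Big)
\]
are nonnegative supermartingales. By Ville's inequality, each of the bounds
\[
\sum_{s\le\ell}A_s\le2\sum_{s\le\ell}\bar A_s+RL,\qquad\sum_{s\le\ell}\bar A_s\le2\sum_{s\le\ell}A_s+2RL
\]
holds for all $\ell$ with probability at least $1-e^{-L}$.

Apply the first bound to $G_{b,a}$ for each row $a$, separately over even and odd $b$. Next, for each $u\le\lceil T/N\rceil$, multiply $F_b/\delta_b^2$ and $Z_t/\delta_b^2$ by the $\fF_b$-measurable indicator that $b$ is live and its phase began at $u$. Apply the first bound to the former sequence, again by parity. Apply the second bound to the latter, one draw at a time. We obtain, for all $a$ and $v$,
\begin{equation}\label{eq:M1}
\sum_{b\le v}G_{b,a}\le2\sum_{b\le v}\E[G_{b,a}\mid\fF_b]+C\sqrt c\,B .
\end{equation}
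For live blocks $u,\dots,v$ of a phase beginning at $u$, with sums over these blocks and their iterations, we obtain
\begin{equation}\label{eq:M2}
\sum_bF_b\le2\sum_b\E[F_b\mid\fF_b]+C\sqrt c\,\delta_u^2,\qquad
\sum_t\bar Z_t\le2\sum_tZ_t+C\sqrt c\,\delta_u^2 .
\end{equation}
With probability at least $1-Cd^2Te^{-L}\ge1-(dT)^{-10}$, all these inequalities hold and the samples are regular. We work on this event.

Let $1\le v\le\lceil T/N\rceil$, and suppose \eqref{eq:inv} holds for all epochs before $v$. Then blocks $1,\dots,v$ are live. We prove the claims of the theorem for $v$.

\paragraph{Length of a phase.}
Consider a phase beginning at $u\le v$ such that every earlier phase has fewer than $J$ blocks. Let $u,\dots,v'$ be an initial segment of it with $v'\le v$ and at most $J$ blocks. Each block $b$ of the segment lies in phase number at least $\lceil b/J\rceil$, so
\begin{equation}\label{eq:decay}
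\delta_b\le2^{1-\lceil b/J\rceil}\delta .
\end{equation}
In particular $\delta_b\le\delta/d$ if $b$ is late. From \eqref{eq:small}, \eqref{eq:meanF}, \eqref{eq:M2} and $Jh\le2002\kappa$ we get $\sum_bF_b\le C\sqrt c\,\delta_u^2$ over the segment. Also $\norm{y^u-z^u}\le\delta_u+\norm{D_u}\le(1+C\theta)\delta_u$. For small $c$, \eqref{eq:energy} therefore yields
\begin{equation}\label{eq:phase}
\norm{y^{v'+1}-z^u}^2+\frac16\sum_tZ_t\le1.1\,\delta_u^2 .
\end{equation}
By \eqref{eq:M2} it follows that $\sum_t\bar Z_t\le15\delta_u^2$. If the segment had exactly $J$ blocks, \eqref{eq:meanZ} would give
\[
\sum_t\bar Z_t\ge(J-1)h\,\frac{\delta_u^2}{128\kappa}\ge\frac{2000}{128}\delta_u^2>15\delta_u^2,
\]
a contradiction. By induction over phases, no phase contains $J$ of the blocks $1,\dots,v$. Thus \eqref{eq:decay} and \eqref{eq:phase} hold throughout these blocks, and in particular $\delta_v\le2^{1-v/J}\delta$.

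\paragraph{The global invariant.}
We have $\norm{y^v-z^v}\le1.1\delta_v$. If $v$ starts a phase, this is the bound on $\norm{y^u-z^u}$ above. Otherwise it follows from \eqref{eq:phase} with $v'=v-1$. Lemma~\ref{lem:ahead} then gives $\norm{m_v}\le\norm{y^v-z^v}+\norm{D_v}\le2\delta_v$.

\paragraph{The row-wise invariant.}
If $v$ is late, then $\norm{m_v}_\infty\le2\sqrt d\,\delta_v\le1\le4\sqrt B$. Suppose $v$ is early. Each radius is used for fewer than $J$ blocks, so $\sum_{b<v}\delta_b^2\le\frac43J\delta^2$. By \eqref{eq:small}, \eqref{eq:meanG} and \eqref{eq:M1},
\[
\sum_{b<v}G_{b,a}\le CB\big(\kappa\delta^2+\kappa LB(q+\zeta)+\sqrt c\big)\le C\sqrt c\,B .
\]
Now telescope \eqref{eq:rowenergy} over blocks $1,\dots,v-1$. All the vectors involved have norm at most $C\sqrt B$. So by Lemma~\ref{lem:geom}(3), replacing $z^b_a$ by $z^{b+1}_a$ changes a squared distance by at most $CB\norm{z^{b+1}-z^b}$. By \eqref{eq:drift} these changes total at most $CB\delta$. Since $|y^1_a-z^1_a|\le3\sqrt B$, we conclude that
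\[
|y^v_a-z^v_a|^2\le9B+C\sqrt c\,B\le10B .
\]
Hence $m_v(a)\le\sqrt{10B}+D_v(a)\le4\sqrt B$. This establishes \eqref{eq:inv} for epoch $v$ and completes the proof. \qed

\section{Proof of the Limit on the Overlap}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the rescaled variables. Every word of $x^\circ$ is $\pm1$, and $\gamma/\pi_a=\eta d$. Divide the iterations that touch row $1$ of $\U$ into consecutive groups $\Gamma_1,\Gamma_2,\dots$ of size $g$. The scheduler runs every other iteration to completion as soon as it is drawn.

The members of $\Gamma_m$ are paused after their draws until the group is full. At that moment the members of $\Gamma_{m-1}$ have read but have not written (take $\Gamma_0=\emptyset$). The scheduler chooses signs $\xi\in\{\pm1\}^k$, and for $\ell=1,\dots,k$ it treats word $\ell$ of $\U_1$ as follows:
\begin{enumerate}
\item the members of $\Gamma_{m-1}$ whose increment to this word has sign $\xi_\ell$ write it;
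\item all members of $\Gamma_m$ read it;
\item the remaining members of $\Gamma_{m-1}$ write it.
\end{enumerate}
Then the members of $\Gamma_{m-1}$ finish, and those of $\Gamma_m$ read their rows of $\V$. The scheduler knows every number involved. It chooses $\xi$ to maximize $R_m=\sum_{t\in\Gamma_m}|\hat r_t|$.

If a group takes more than $\tau/2$ draws to fill, or once $\Gamma_s$ has read, the scheduler finishes all pending iterations and continues serially. The overlap is therefore always at most $\tau$. Among $\tau/2$ draws, the number that touch row $1$ is binomial with mean $2(g+\lceil40\log d\rceil)$. It is less than $g$ with probability at most $d^{-10}$. So with probability at least $1-sd^{-10}$ the first $s$ groups fill in time. Assume this, and suppose for a contradiction that every word stays within $\frac12$ of its value in $x^\circ$ until $\Gamma_s$ has read.

Before $\Gamma_1$ writes, all residuals outside row $1$ vanish and the memory does not change. Hence $R_1=g\epsilon$.

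Let $m\ge2$. Let $\beta_\ell$ be the sum of the absolute values of the increments of $\Gamma_{m-1}$ to word $\ell$ of $\U_1$. Every word read has absolute value at least $\frac12$, so $\beta_\ell\ge\eta dR_{m-1}/2$. The two values of word $\ell$ that $\Gamma_m$ can be made to read differ by exactly $\beta_\ell$. The vector $\hat v_t$ that $t\in\Gamma_m$ reads from $\V$ does not depend on $\xi$. Thus
\[
\hat r_t=o_t+\frac12\sum_{\ell=1}^k\xi_\ell\beta_\ell\,\hat v_{t,\ell},
\]
where $o_t$ does not depend on $\xi$. Let $\varepsilon_t$, for $t\in\Gamma_m$, be independent uniform signs. Khintchine's inequality states that $\E|\sum_t\varepsilon_t\alpha_t|\ge(\frac12\sum_t\alpha_t^2)^{1/2}$. It gives
\[
R_m\ge\E\max_\xi\sum_t\varepsilon_t\hat r_t
=\frac12\sum_{\ell=1}^k\beta_\ell\,\E\Big|\sum_t\varepsilon_t\hat v_{t,\ell}\Big|
\ge\frac{\eta dk\sqrt g}{8\sqrt2}\,R_{m-1}\ge2R_{m-1}.
\]
Therefore $R_s\ge2^{s-1}g\epsilon\ge4kg$. But every word read has absolute value at most $\frac32$, so $|\hat r_t|\le\frac94k+k<4k$ and $R_s<4kg$. This contradiction proves the theorem.
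\end{proof}

\end{document}
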